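\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
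\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pis}{\Pi_\sigma}
\newcommand{\xic}{\xi_{\mathrm{c}}}

\begin{document}

\title{Cone-Constrained Monotone Mean-Variance Portfolios\\
Under Constant-Coefficient Diffusion Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a diffusion market with constant coefficients and a closed convex cone
constraint, Shen and Zou (2022) solved the precommitted monotone mean-variance
(MMV) and mean-variance (MV) problems and found the same optimal strategy for
both. We give a short, self-contained proof of their result, including the
explicit strategy, the optimal distortion and the dynamic value function.
One chain of inequalities, which comes from expanding a variance and applying
the It\^o isometry, solves both problems at once. It needs no dynamic
programming, backward equation or auxiliary control problem. A separate
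argument shows that the optimal strategy is unique.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An investor with the mean-variance (MV) preferences of \cite{markowitz1952}
and risk aversion $\theta>0$ values a payoff $X\in\Lc^2(\Pb)$ at
\begin{equation}
\label{eq:MV}
\wt J_\theta(X)=\Eb[X]-\frac{\theta}{2}\Vb[X],
\end{equation}
where $\Eb$ and $\Vb$ are the mean and variance under $\Pb$. Such an investor
sometimes prefers less to more. \cite{maccheroni2009} repair this defect by
passing to the monotone mean-variance (MMV) preferences
\begin{equation}
\label{eq:MMV}
J_\theta(X)=\inf_{\Qb}\ \Eb^{\Qb}\left[X+\frac{1}{2\theta}
\left(\frac{\dd\Qb}{\dd\Pb}-1\right)\right],
\end{equation}
in which $\Qb$ ranges over the probability measures with a density in
$\Lc^2(\Pb)$.

The two criteria can select different portfolios in one period. In continuous
time and without constraints, they select the same portfolio in the factor
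model of \cite{trybula2019} and, more generally, when prices are continuous
\citep{strub2020,cerny2020}. \cite{shen2022} brought constraints into this
comparison. For geometric Brownian prices and portfolios confined to a convex
cone, they compute both optimal strategies and show that they agree. They solve
the MMV problem through a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation and
a verification theorem, and the MV problem through the embedding of
\cite{zhou2000} and a second Bellman equation. \cite{hu2023} allow random
excess returns and volatilities. They too solve the problems one after the
other, using nonlinear backward stochastic differential equations and Lagrange
duality. According to the accounts in \cite{hu2023} and \cite{li2024},
\cite{du2023} establish the agreement for continuous prices under general
trading constraints. To pass from such a theorem to explicit formulas, one must
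still solve one of the two constrained problems.

The aim of this paper is to prove the whole result of \cite{shen2022}, in their
model, by a direct computation. We use the identity
\begin{equation}
\label{eq:id}
F_\theta(X,Z):=\Eb[ZX]+\frac{1}{2\theta}\Vb[Z]
=\wt J_\theta(X)+\frac{1}{2\theta}\Vb[Z+\theta X],
\qquad X,Z\in\Lc^2(\Pb),\ \Eb[Z]=1,
\end{equation}
which is a rearrangement of
$\Vb[Z+\theta X]=\Vb[Z]+2\theta(\Eb[ZX]-\Eb[X])+\theta^2\Vb[X]$.
For $Z=\dd\Qb/\dd\Pb$, the quantity $F_\theta(X,Z)$ is the expectation in
\eqref{eq:MMV}. It is therefore enough to find a density $Z^*$ and an attainable
payoff $X^*$ such that $Z^*+\theta X^*$ is constant and $X^*$ maximizes the
\emph{linear} functional $\Eb[Z^*X]$ over attainable payoffs.
Lemma~\ref{lem:key} exhibits such a pair. The solutions to both problems
(Theorems~\ref{thm:MMV} and~\ref{thm:MV}) are then read off one line,
\eqref{eq:chain}, so there are no two answers to reconcile.

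The closest argument known to us is that of \citet[Theorems~1 and~2]{li2024}.
They squeeze the MMV value between the MV value and the bound given by one
pricing kernel, and our proof uses the same idea. Their criterion takes as input
an MV optimizer, which they find by embedding the MV problem in a family of
auxiliary problems. It also requires the kernel to give the same price to every
admissible payoff, which can fail under a cone constraint
(Example~\ref{exm:one}). Here a budget inequality replaces that requirement, and
MV optimality is a conclusion of the squeeze, so the separate solution of the MV
problem disappears. Our gain is in simplicity only: the later papers just
discussed treat markets that we do not.

The other ingredients also have precedents. Identity \eqref{eq:id} is the
familiar completion of the square behind the variational form of MV preferences
\citep{maccheroni2009}. Bounding MMV utility by a measure under which gains have
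nonpositive mean is standard duality; see \citet[Section~2.7]{cerny2026}.
Absorbing a constraint into a modified market price of risk is the method of
\cite{cvitanic1992}; see \cite{li2016} for the MV problem. The orthogonality in
\eqref{eq:proj} and the conservation law \eqref{eq:const} appear in
\cite{shen2022} and \cite{hu2023}. We prove everything we use, apart from
textbook stochastic calculus.

Section~\ref{sec:model} describes the market and the two problems.
Section~\ref{sec:main} solves and compares them, and Section~\ref{sec:con}
concludes.

\section{Model}
\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented
filtration $\Fb=(\Fc_t)_{t\in[0,T]}$. The market has a constant interest rate
$r\in\Rb$ and $n\le d$ risky assets. Their prices are geometric Brownian motions
with constant drift vector $\mu\in\Rb^n$ and constant volatility matrix
$\sigma\in\Rb^{n\times d}$. We write $B:=\mu-r\mathbf 1$ and assume that
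$\Sigma:=\sigma\sigma^\top$ is positive definite. Holding the amounts
$\pi(t)\in\Rb^n$ in the risky assets produces the wealth
\begin{equation}
\label{eq:dX}
\dd X(t)=\big(rX(t)+\pi(t)^\top B\big)\,\dd t+\pi(t)^\top\sigma\,\dd W(t),
\qquad X(0)=x_0\in\Rb .
\end{equation}

The constraint is a nonempty closed convex cone $\Pi\subset\Rb^n$. The set $\Ac$
of admissible strategies consists of the progressively measurable $\Pi$-valued
processes with $\Eb\int_0^T\|\pi(t)\|^2\,\dd t<\infty$. For each of them, the
linear equation \eqref{eq:dX} has a unique solution, and
$\Eb[\sup_t|X(t)|^2]<\infty$ by Doob's inequality. Put
\begin{equation}
\label{eq:xi}
\Pis:=\{\sigma^\top\pi:\pi\in\Pi\},\qquad
\xi:=\sigma^\top\Sigma^{-1}B,\qquad
\xic:=\text{the point of $\Pis$ nearest to $\xi$}.
\end{equation}
Since $\sigma^\top$ is injective, $\Pis$ is a closed convex cone, so $\xic$ is
well defined.\footnote{This is our only use of closedness. \cite{shen2022} take
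the existence of $\xic$ as given, and our proofs hold under that assumption as
well.} Note that $\sigma\xi=B$, and that $\Sigma^{-1}\sigma\xic$ is the element
of $\Pi$ which $\sigma^\top$ maps to $\xic$.

The set $\Bc$ of distortions consists of the progressively measurable
$\Rb^d$-valued processes $\eta$, with $\int_0^T\|\eta(s)\|^2\,\dd s<\infty$
a.s., for which
\[
\Lambda^\eta(t):=\exp\left(\int_0^t\eta(s)^\top\dd W(s)
-\frac12\int_0^t\|\eta(s)\|^2\,\dd s\right)
\]
is a square-integrable martingale. Let $\Qb^\eta$ be the measure with density
$\Lambda^\eta(T)$. Both problems below are of the precommitted type.

\begin{problem}[Constrained MMV Problem]
\label{prob:MMV}
For $t\in[0,T]$, $x\in\Rb$ and $\lambda\ge0$, compute
\begin{equation}
\label{eq:V}
V(t,x,\lambda):=\sup_{\pi\in\Ac}\ \inf_{\eta\in\Bc}\
\Eb^{\Qb^\eta}_{t,x,\lambda}\left[X(T)+\frac{1}{2\theta}
\big(\Lambda^\eta(T)-1\big)\right],
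\end{equation}
and find an optimal pair $(\pi^*,\eta^*)$ for the initial state $(0,x_0,1)$.
\end{problem}

In \eqref{eq:V}, the controls act on $[t,T]$ and the state starts from $X(t)=x$
and $\Lambda^\eta(t)=\lambda$. Thus, if $Z$ is the stochastic exponential of
$\int\eta^\top\dd W$ over $[t,T]$, then $\Lambda^\eta(T)=\lambda Z$ and the
expectation is taken with density $Z$. At $(0,x_0,1)$ the objective is
$F_\theta(X(T),\Lambda^\eta(T))$.

\begin{problem}[Constrained MV Problem]
\label{prob:MV}
Compute $\wt V(x_0):=\sup_{\pi\in\Ac}\wt J_\theta(X(T))$ and find a maximizer.
\end{problem}

\section{Main Results}
\label{sec:main}

Sections~\ref{sub:MMV} and~\ref{sub:MV} contain the complete proof of the result
of \cite{shen2022}. Section~\ref{sub:com} records the equivalence and adds
uniqueness.

\subsection{Solution to the Constrained MMV Problem}
\label{sub:MMV}

Let $h(t):=\ee^{r(T-t)}$ and $f(t):=\ee^{\|\xic\|^2(T-t)}$, and define
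\begin{equation}
\label{eq:cand}
\eta^*(t):=-\xic,\qquad \Lambda^*:=\Lambda^{\eta^*},\qquad
Z^*:=\Lambda^*(T),\qquad
\pi^*(t):=\frac{f(t)\Lambda^*(t)}{\theta h(t)}\,\Sigma^{-1}\sigma\xic .
\end{equation}
The process $\Lambda^*$ is a positive martingale with
$\dd\Lambda^*=-\Lambda^*\xic^\top\dd W$ and
$\Eb[\Lambda^*(t)^2]=\ee^{\|\xic\|^2t}$. Hence $\eta^*\in\Bc$, $\pi^*\in\Ac$ and
$\Vb[Z^*]=f(0)-1$. Write $X^*$ for the wealth under $\pi^*$.

\begin{lemma}
\label{lem:key}
For all $t\in[0,T]$, and for all $\pi\in\Ac$ with wealth $X$,
\begin{gather}
\theta h(t)X^*(t)+f(t)\Lambda^*(t)=\theta h(0)x_0+f(0),\label{eq:const}\\
\Eb[Z^*X(T)]\le h(0)x_0=\Eb[Z^*X^*(T)].\label{eq:budget}
\end{gather}
\end{lemma}

\begin{proof}
If $u\in\Pis$ or $u=-\xic$, then $\xic+\eps u\in\Pis$ for $0<\eps<1$, so
$\|\xi-\xic-\eps u\|^2\ge\|\xi-\xic\|^2$. Expanding, dividing by $\eps$ and
letting $\eps\downarrow0$ gives
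\begin{equation}
\label{eq:proj}
u^\top(\xi-\xic)\le0\quad\text{for all }u\in\Pis,
\qquad\text{and}\qquad \xic^\top(\xi-\xic)=0 .
\end{equation}
For $\pi\in\Ac$, the process $u:=h\sigma^\top\pi$ is square-integrable and
$\Pis$-valued, and \eqref{eq:dX} reads
\begin{equation}
\label{eq:dhX}
\dd(hX)=u^\top(\xi\,\dd t+\dd W).
\end{equation}
For $\pi^*$ we have $u=f\Lambda^*\xic/\theta$. By \eqref{eq:proj},
\[
\theta\,\dd(hX^*)=f\Lambda^*\big(\|\xic\|^2\,\dd t+\xic^\top\dd W\big)
=-\dd(f\Lambda^*),
\]
which proves \eqref{eq:const}.

Now integrate \eqref{eq:dhX} over $[0,T]$, multiply by
$Z^*=1-\int_0^T\Lambda^*\xic^\top\dd W$ and take expectations; both factors are
in $\Lc^2(\Pb)$. Using $\Eb[Z^*\,|\,\Fc_t]=\Lambda^*(t)$ for the $\dd t$ term
and the It\^o isometry for the $\dd W$ term, we get
\[
\Eb[Z^*X(T)]=h(0)x_0+\Eb\int_0^T\Lambda^*(t)\,u(t)^\top(\xi-\xic)\,\dd t .
\]
By \eqref{eq:proj}, the integrand is nonpositive, and it vanishes for $\pi^*$.
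This proves \eqref{eq:budget}.
\end{proof}

\begin{theorem}
\label{thm:MMV}
In the model of Section~\ref{sec:model}, the value function of
Problem~\ref{prob:MMV} is
\begin{equation}
\label{eq:value}
V(t,x,\lambda)=xh(t)+\frac{1}{2\theta}\big(\lambda f(t)-1\big),
\qquad t\in[0,T],\ x\in\Rb,\ \lambda\ge0 .
\end{equation}
For the initial state $(0,x_0,1)$, the pair $(\pi^*,\eta^*)$ in \eqref{eq:cand}
is a saddle point, hence optimal. In feedback form,
\begin{equation}
\label{eq:feedback}
\pi^*(t)=\left(x_0\ee^{rt}+\frac1\theta\,\ee^{-r(T-t)+\|\xic\|^2T}
-X^*(t)\right)\Sigma^{-1}\sigma\xic .
\end{equation}
\end{theorem}

\begin{proof}
Put $v:=h(0)x_0+(f(0)-1)/(2\theta)$. For every $\pi\in\Ac$ and every
$Z\in\Lc^2(\Pb)$ with $\Eb[Z]=1$,
\begin{equation}
\label{eq:chain}
\wt J_\theta(X(T))\le F_\theta(X(T),Z^*)
\le\underbrace{F_\theta(X^*(T),Z^*)}_{=\,v}
=\wt J_\theta(X^*(T))\le F_\theta(X^*(T),Z).
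\end{equation}
Indeed, the first and last inequalities follow from \eqref{eq:id}. The middle
inequality and the value $v$ follow from \eqref{eq:budget} and
$\Vb[Z^*]=f(0)-1$. The equality follows from \eqref{eq:id}, because
$Z^*+\theta X^*(T)$ is constant by \eqref{eq:const}.

Taking $Z=\Lambda^\eta(T)$ in \eqref{eq:chain} shows that $(\pi^*,\eta^*)$ is a
saddle point and that $V(0,x_0,1)=v$. Solving \eqref{eq:const} for $f\Lambda^*$
and substituting in \eqref{eq:cand} gives \eqref{eq:feedback}.

A general initial state only changes the parameters. With $Z$ as described after
Problem~\ref{prob:MMV}, the objective in \eqref{eq:V} equals
\[
\Eb[ZX(T)]+\frac{\lambda}{2\theta}\Vb[Z]+\frac{\lambda-1}{2\theta}.
\]
For $\lambda>0$, the first two terms are $F_{\theta/\lambda}(X(T),Z)$. The
argument so far works in any filtration for which $W$ is a Brownian motion. We
may therefore shift time by $t$ and replace $(x_0,T,\theta)$ by
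$(x,T-t,\theta/\lambda)$, which gives
\[
V(t,x,\lambda)=xh(t)+\frac{\lambda}{2\theta}\big(f(t)-1\big)
+\frac{\lambda-1}{2\theta}.
\]
This is \eqref{eq:value}. For $\lambda=0$, the choice $\eta=-\xic$ and
\eqref{eq:budget} on $[t,T]$ give $V(t,x,0)\le xh(t)-1/(2\theta)$, and $\pi=0$
attains this bound.
\end{proof}

\subsection{Solution to the Constrained MV Problem}
\label{sub:MV}

\begin{theorem}
\label{thm:MV}
In the model of Section~\ref{sec:model}, the strategy $\pi^*$ in
\eqref{eq:feedback} is optimal for Problem~\ref{prob:MV}, and
$\wt V(x_0)=V(0,x_0,1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:chain}, $\wt J_\theta(X(T))\le v=\wt J_\theta(X^*(T))$ for every
$\pi\in\Ac$.
\end{proof}

\subsection{Comparison Results}
\label{sub:com}

\subsubsection{The Constrained and Unconstrained Cases}

The chain \eqref{eq:chain} holds for every square-integrable density, so it also
gives $J_\theta(X(T))\le v=J_\theta(X^*(T))$ for the original criterion
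\eqref{eq:MMV}. Together with the two theorems, this proves the following.

\begin{corollary}
\label{cor:con}
In the model of Section~\ref{sec:model}, the strategy \eqref{eq:feedback} is
optimal for Problem~\ref{prob:MMV} at $(0,x_0,1)$, for Problem~\ref{prob:MV},
and for the maximization of $J_\theta(X(T))$ over $\Ac$. All three optimal
values equal
\[
x_0\ee^{rT}+\frac{1}{2\theta}\big(\ee^{\|\xic\|^2T}-1\big).
\]
\end{corollary}

The unconstrained case is $\Pi=\Rb^n$. There $\xi\in\Pis$, so $\xic=\xi$, and
the formulas hold with $\Sigma^{-1}\sigma\xic=\Sigma^{-1}B$ and
$\|\xic\|^2=B^\top\Sigma^{-1}B$.

\begin{remark}
These statements cover Theorems~3.2 and~3.4 and Corollaries~3.5 and~3.9 in the
arXiv version of \cite{shen2022}. Their exponents $2\xi^\top\xic-\|\xic\|^2$ and
$\xi^\top\xic$ both equal $\|\xic\|^2$ by \eqref{eq:proj}. For the same reason,
the term $G(0,t)=(\|\xic\|^2-\xi^\top\xic)\int_0^tf\Lambda^*\,\dd s$ in their MMV
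strategy is zero. The last factor of the formula in their Corollary~3.9 is
printed as $\Sigma^{-1}B$; it should be $\Sigma^{-1}\sigma\xic$, as in their two
theorems.
\end{remark}

\subsubsection{Further Discussions}

By \eqref{eq:const}, the bracket in \eqref{eq:feedback} equals
$f\Lambda^*/(\theta h)>0$, so optimal wealth stays strictly below its moving
target. The same relation gives
$X^*(T)-\Eb[X^*(T)]=(1-Z^*)/\theta<1/\theta$. Thus $X^*(T)$ lies in the region
where \cite{maccheroni2009} show that $J_\theta$ and $\wt J_\theta$ agree,
although the proof did not need their description of that region.

The next example shows why \eqref{eq:budget} has to be an inequality.

\begin{example}
\label{exm:one}
Take the no-shorting example of \cite{shen2022}, with $n=d=1$, $\sigma>0$,
$\Pi=[0,\infty)$ and $\mu<r$. Then $\xic=0$, $\pi^*=0$ and $Z^*=1$. For the
constant strategy $\pi=1$,
\[
\Eb[Z^*X(T)]=h(0)x_0+(\mu-r)\int_0^Th(t)\,\dd t<h(0)x_0 .
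\]
So the kernel $1-\theta(X^*(T)-\Eb[X^*(T)])=Z^*$ does not give all admissible
payoffs the same price, and the sufficient condition of
\citet[Theorem~2]{li2024} fails.
\end{example}

We end by showing that there are no other optimal strategies. Nothing above
depends on this addition.

\begin{proposition}
\label{prop:unique}
If $\pi\in\Ac$ is optimal for any of the three problems in
Corollary~\ref{cor:con}, then $\pi=\pi^*$ up to a $\dd t\otimes\dd\Pb$-null set.
\end{proposition}

\begin{proof}
In each case $F_\theta(X(T),Z)\ge v$ for all $Z=\Lambda^\eta(T)$ with
$\eta\in\Bc$; for Problem~\ref{prob:MV} this uses \eqref{eq:id}. Let
$D:=X(T)-X^*(T)$, so that $\Eb[Z^*D]\le0$ by \eqref{eq:budget}. For such $Z$,
\eqref{eq:id} and \eqref{eq:const} give
\begin{equation}
\label{eq:gap}
0\le F_\theta(X(T),Z)-v=\Eb[ZD]+\frac{1}{2\theta}\Vb[Z-Z^*].
\end{equation}
Put $q:=\Eb[Z^*\mathbf 1_{\{D<0\}}]\in[0,1]$ and
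$Z:=Z^*\big(1-\eps q+\eps\mathbf 1_{\{D<0\}}\big)$, where $0<\eps<1$. This
variable is $\Fc_T$-measurable, strictly positive and square-integrable, with
mean one. By the Brownian martingale representation theorem, the strictly
positive martingale $M(t):=\Eb[Z\,|\,\Fc_t]$ is continuous and satisfies
$\dd M=\psi^\top\dd W$ for a square-integrable $\psi$. Hence
$Z=\Lambda^\eta(T)$ with $\eta=\psi/M\in\Bc$. Since $|Z-Z^*|\le\eps Z^*$ and
$\Eb[Z^*D]\le0$, \eqref{eq:gap} yields
\[
0\le-\eps\,\Eb[Z^*D^-]+\frac{\eps^2}{2\theta}f(0),
\qquad D^-:=\max(-D,0).
\]
Dividing by $\eps$ and letting $\eps\downarrow0$ gives $D\ge0$ a.s. Then
$\Eb[Z^*D]\le0$ forces $D=0$ a.s.

It remains to recover the strategy from its terminal wealth. Let
$\delta:=h(X-X^*)$ and $w:=h\sigma^\top(\pi-\pi^*)$. Then
$\delta(0)=\delta(T)=0$ and $\dd\delta=w^\top(\xi\,\dd t+\dd W)$ by
\eqref{eq:dhX}. Apply It\^o's formula to $\ee^{2\|\xi\|^2t}\delta(t)^2$. The
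stochastic integral has mean zero because
$\Eb\big[\sup_t|\delta(t)|\,(\int_0^T\|w\|^2\,\dd t)^{1/2}\big]<\infty$, and so
\[
0=\frac12\,\Eb\int_0^T\ee^{2\|\xi\|^2t}
\Big(\|w+2\delta\xi\|^2+\|w\|^2\Big)\,\dd t .
\]
Thus $w=0$ a.e., and $\pi=\pi^*$ a.e.\ because $\sigma^\top$ is injective.
\end{proof}

\section{Conclusions}
\label{sec:con}

With constant coefficients and a closed convex cone constraint, the MMV and MV
problems are both solved by the chain \eqref{eq:chain}. Its left part says that
$\pi^*$ is MV optimal, and its last four terms say that $(\pi^*,\eta^*)$ is a
saddle point of the MMV game. The cone structure supplies the projection
relations \eqref{eq:proj} and keeps nonnegative multiples of a feasible
portfolio feasible. Identity \eqref{eq:id} does not depend on the market, but
the explicit pair in Lemma~\ref{lem:key} does, and we make no claim about random
coefficients, jumps or non-conic constraints.

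\end{document}
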